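\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tD}{\tilde{D}}

\allowdisplaybreaks
\begin{document}

\title{A Short Proof of One-Shot Covert Achievability Over Quantum MACs with General Message Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the one-shot achievability theorem of ZivariFard and Wang for keyless covert communication over finite-dimensional quantum multiple-access channels (MACs) with general message sets. As in their theorem, the input ensemble is assumed to reproduce the warden's innocent state on average. The proof uses no pinching and no binary tests. We bound the error of a square-root measurement by a Schatten norm of the off-diagonal part of a Gram matrix, and one induction on the number of messages then yields both reliability and covertness. The original numerical constants are retained, and the factors that count eigenvalues disappear. We also deduce the asymptotic achievable region, with the auxiliary random variables included in the resolvability constraints. An example shows that they cannot be left out when the transmitters share nothing but their messages.
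\end{abstract}

\section{Introduction}
A transmission is covert if a warden who observes the channel cannot tell it from silence. Over many channels, only on the order of $\sqrt n$ bits can be sent covertly in $n$ uses \cite{Bash13,Bloch16,WWZ16}. Positive rates can become possible when informative inputs induce, on average, the same output at the warden as the innocent inputs. ZivariFard and Wang \cite{ZW} study this situation for a quantum MAC in which each transmitter knows a subset of the messages, building on the classical theory in \cite{SW73,Han79,GS10}. Their achievability results rest on a one-shot theorem \cite[Theorem~1]{ZW}, which bounds the decoding error and the warden's trace distance by sums of R\'enyi terms, one for each subset of the messages.

The difficulty is that different subsets give rise to operators that need not commute. The proof in \cite{ZW} addresses it with two families of pinching maps. For reliability, it multiplies one projection per subset and applies the Hayashi--Nagaoka inequality, a step that requires all of these projections to commute. For covertness, it nests pinchings along an ordering of the subsets. The eigenvalue counts introduced by the pinchings must then be estimated in order to pass to many channel uses.

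In this paper, we treat one message at a time and never combine tests for different subsets. For positive semidefinite matrices $Y_m$ indexed by the message tuples, consider the block Gram matrix $G=(Y_m^{1/2}Y_{m'}^{1/2})_{m,m'}$ and its block diagonal $\Delta$. With one choice of $Y_m$, a Schatten norm of $G-\Delta$ bounds the decoding error. With another, the same norm of $\sum_mY_m$ gives the warden's R\'enyi divergence. In a superposition codebook, the parts belonging to different values of one message are conditionally independent and identically distributed (i.i.d.). Both norms therefore obey a two-term recursion, and unrolling it produces the sums over subsets. Beyond basic properties of the R\'enyi divergence, we need only textbook matrix inequalities. We obtain \cite[Theorem~1]{ZW} in a slightly stronger form. The converse and the continuous-variable examples of \cite{ZW} are not considered here.

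The closest work on simultaneous decoding is that of Sen \cite{Sen21}, who handles any number of senders by tilting subspaces in an enlarged Hilbert space, and of Wilde \cite{Wilde26}, who gives an elementary version of that construction using Cheng's analysis of the square-root measurement \cite{Cheng23}. The bound in \cite{Wilde26} uses auxiliary labels and a binary test for each error pattern, and has a coefficient exponential in the number of senders. On the covering side, Cheng, Gao, and Berta \cite{CGB23} avoid joint typicality through a mean-zero decomposition and complex interpolation, with a coefficient exponential in the size of each subset. The argument below needs neither labels nor interpolation, and its coefficients do not depend on the number of messages, as the theorem of \cite{ZW} requires.

Several of our ingredients have earlier sources. Gram matrices were used to analyze the square-root measurement in \cite{HJSWW96}, and to obtain pure-state error exponents in \cite{BH98}. Building the decoder from fractional powers of the output states follows Cheng and Liu \cite{CL25}, who proved the random coding bound for one sender and mixed states by a different method. The one-message moment bound \eqref{eq:step_a} is of Rosenthal type, and a sharper convex-splitting version is due to Shteyner, Gangwar, and Gour \cite[Theorem~3]{SGG26}. Splitting an index set at random is a standard decoupling device \cite{BT87}, and the description of the codebook by independent seeds is borrowed from the theory of exchangeable arrays \cite{Aldous81}. To our knowledge, Lemma~\ref{lem:decoder} and its combination with the induction in Lemma~\ref{lem:moments} are new.

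\textit{Notation:} Hilbert spaces are finite-dimensional, alphabets are finite, $\log$ has base two, and $[k]\triangleq\{1,\dots,k\}$. Negative powers are taken on the support, and $\|\cdot\|_p$ is the Schatten $p$-norm. The sandwiched R\'enyi relative entropy is
\[
\tD_\beta(\rho\|\sigma)\triangleq\frac{\log Q_\beta(\rho\|\sigma)}{\beta-1},\qquad
Q_\beta(\rho\|\sigma)\triangleq\Tr\Big[\big(\sigma^{\frac{1-\beta}{2\beta}}\rho\,\sigma^{\frac{1-\beta}{2\beta}}\big)^\beta\Big],
\]
where the support of $\rho$ will always lie in that of $\sigma$. On states, $\tD_\beta$ is non-negative, additive under tensor products, and non-decreasing in $\beta$, and it tends to the relative entropy as $\beta\to1$ \cite[Chapter~4]{Tomamichel16}. Pinsker's inequality and $\ln x\le x-1$ therefore give
\begin{equation}\label{eq:pinsker}
\|\rho-\sigma\|_1^2\le\frac2\alpha\big(Q_{1+\alpha}(\rho\|\sigma)-1\big),\qquad\alpha>0.
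\end{equation}
We use H\"older's inequality, the operator concavity of $x^r$ for $0<r\le1$, and the following three facts.
\begin{itemize}
\item The Birman--Koplienko--Solomyak inequality (see \cite{Ando88} or \cite[Theorem~X.1.3]{Bhatia}): for $K,L\succeq0$, $0<r\le1$, and $p\ge1$,
\begin{equation}\label{eq:BKS}
\|K^r-L^r\|_{p/r}\le\|K-L\|_p^r.
\end{equation}
\item The Clarkson--McCarthy inequality \cite{McCarthy67}: for any $K,L$ and $1\le p\le2$,
\begin{equation}\label{eq:CM}
\|K+L\|_p^p+\|K-L\|_p^p\le2\|K\|_p^p+2\|L\|_p^p.
\end{equation}
\item The Araki--Lieb--Thirring inequality \cite{Araki90}: for $K,L\succeq0$ and $r\ge1$,
\begin{equation}\label{eq:ALT}
\Tr[(KLK)^r]\le\Tr[K^{2r}L^r],
\end{equation}
with the reverse inequality for $0<r\le1$.
\end{itemize}

Sections~\ref{sec:problem} and~\ref{sec:hierarchy} describe the model. Section~\ref{sec:main} states the results, Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} concludes. The proofs of the results in Section~\ref{sec:main} are in the appendices.

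\section{Problem Statement}\label{sec:problem}
A quantum channel $\mathcal N_{A_{[T]}\to BE}$ connects $T$ transmitters to a receiver $B$ and a warden $E$. There are $S$ independent uniform messages $M_1,\dots,M_S$. Transmitter~$t$ knows those indexed by $\cI_t\subseteq[S]$, where the sets $\cI_t$ are non-empty and distinct, and cover $[S]$. When there is no communication, each transmitter sends a fixed innocent state, and the warden receives a state $\rho_0$.

\begin{definition}[Code]\label{def:code}
A one-shot code with rates $R_1,\dots,R_S\ge0$ has message sets $[N_s]$, where $N_s\triangleq\lfloor2^{R_s}\rfloor$. Given the message tuple $m$, each Transmitter~$t$ independently prepares a state on $A_t$ that depends only on $m_{\cI_t}$. The receiver applies a measurement $\{\Lambda_m\}$. If $\rho_{BE}^m$ is the channel output and $N\triangleq\prod_sN_s$, then the error probability and the warden's state are
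\[
P_e\triangleq\frac1N\sum_{m\ne m'}\Tr[\Lambda_{m'}\rho_B^m],\qquad\tau_E\triangleq\frac1N\sum_m\rho_E^m.
\]
\end{definition}
A tuple $(R_s)$ is \emph{achievable} if there are codes with rates $(nR_s)$ for $\mathcal N^{\otimes n}$ such that $P_e\to0$ and $\|\tau_{E^n}-\rho_0^{\otimes n}\|_1\to0$. The covert capacity region $\mathcal C$ is the closure of the set of achievable tuples. For $\cS\subseteq[S]$, we write $R_\cS\triangleq\sum_{s\in\cS}R_s$ and $N_\cS\triangleq\prod_{s\in\cS}N_s$.

\begin{definition}[Input Ensemble]\label{def:ensemble}
Let $\bD_t\triangleq\{t':\cI_{t'}\subsetneq\cI_t\}$ be the set of \emph{descendants} of $t$. An input ensemble consists of random variables $\tX=(\tX_1,\dots,\tX_T)$ with a distribution of the form
\[
q(\tx)=\prod_{t=1}^Tq_t(\tx_t|\tx_{\bD_t}),
\]
and states $\theta_{A_t}^{\tx_t}$. We set $\rho_{BE|\tx}\triangleq\mathcal N\big(\bigotimes_t\theta_{A_t}^{\tx_t}\big)$ and $\rho_{\tX BE}\triangleq\sum_{\tx}q(\tx)|\tx\rangle\langle\tx|\otimes\rho_{BE|\tx}$.
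\end{definition}
For $\cS\subseteq[S]$, let $\tX(\cS)\triangleq(\tX_t:\cI_t\subseteq\cS)$ and $\rho_{BE|\tX(\cS)}\triangleq\E[\rho_{BE|\tX}\,|\,\tX(\cS)]$. In particular, $\tX(\emptyset)$ is empty.

\section{MAC with a Special Message Hierarchy}\label{sec:hierarchy}
The terminology of this section comes from \cite{GS10,ZW} and is needed only to compare our statements with those of \cite{ZW}. The MAC has a \emph{special message hierarchy} if every non-empty intersection $\cI_t\cap\cI_{t'}$ is the message set of some transmitter. Then, for each $s$, there is a transmitter $t(s)$ whose message set is the smallest one containing $s$. Message $s$ is called \emph{private} to $t(s)$, and $R(t)$ denotes the total rate of the messages private to $t$.

A non-empty set $\Omega\subseteq[T]$ is \emph{proper ancestral} if it contains every transmitter having a descendant in $\Omega$, and each member with no descendant in $\Omega$ has a private message. A non-empty set $\Xi\subseteq[T]$ is \emph{proper descendant} if it contains the descendants of its members, and also contains each transmitter without a private message whose descendants with private messages all lie in $\Xi$.

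The ensembles in \cite{ZW} have $\tX_t=(U_t,X_t)$, where the input state depends only on $X_t$. The auxiliary variable $U_t$ is present only when $t$ has several parents, that is, when $\cI_t$ has several minimal strict supersets among the message sets. These are special cases of Definition~\ref{def:ensemble}.

\section{Main Results}\label{sec:main}
\subsection{One-Shot Results}
For an input ensemble and $\cS\subseteq[S]$, let $\sigma^\cS\triangleq\sum_{\tx}q(\tx)|\tx\rangle\langle\tx|\otimes\rho_{B|\tx(\cS^c)}$, and define
\[
I^B_\alpha(\cS)\triangleq\tD_{1-\alpha}\big(\rho_{\tX B}\,\big\|\,\sigma^\cS\big),\qquad
I^E_\alpha(\cS)\triangleq\tD_{1+\alpha}\big(\rho_{\tX(\cS)E}\,\big\|\,\rho_{\tX(\cS)}\otimes\rho_E\big).
\]

\begin{theorem}[One-Shot Achievability]\label{thm:oneshot}
Consider a finite-dimensional quantum MAC with general message sets and an input ensemble with $\rho_E=\rho_0$. For all $R_1,\dots,R_S\ge0$ and $\alpha\in(0,\frac12)$, there is a one-shot code that satisfies both
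\begin{subequations}\label{eq:main}
\begin{align}
P_e&\le6\sum_{\emptyset\ne\cS\subseteq[S]}2^{\alpha\left(R_\cS-I^B_\alpha(\cS)\right)},\label{eq:main_B}\\
\|\tau_E-\rho_0\|_1&\le\frac2{\sqrt\alpha}\sum_{\emptyset\ne\cS\subseteq[S]}2^{\frac\alpha2\left(I^E_\alpha(\cS)-R_\cS\right)}.\label{eq:main_E}
\end{align}
\end{subequations}
\end{theorem}
The proof is in Appendix~\ref{app:oneshot}, and its two lemmas are proved in Appendices~\ref{app:moments} and~\ref{app:decoder}. The random codebook is the superposition codebook of \cite{GS10,ZW}. What changes is the decoder and the analysis.

\begin{remark}[Comparison with the Original Statement]
Theorem~\ref{thm:oneshot} implies \cite[Theorem~1]{ZW} term by term. That statement assumes a special message hierarchy and differs from \eqref{eq:main} in two ways. First, each summand carries a factor $\mu^\alpha$ or $\mu^{\alpha/2}$, where $\mu\ge1$ is a number of distinct eigenvalues. Second, for $\cS\ne[S]$, the exponent $I^B_\alpha(\cS)$ is replaced by the minimum of $\tD_{1-\alpha}(\rho_{\tX B}\|\sigma)$ over the states $\sigma$ with classical marginal $q$ in which $B$ depends on $\tX$ only through $\tX(\cS^c)$.\footnote{In \cite{ZW}, $\tX(\cS^c)$ is written $\tX_{\mathcal T_\cS^c}$. The order of the divergence in this minimum is printed as $1+\alpha$ in the definition there, but it is $1-\alpha$ in the proof of \cite[Lemma~2]{ZW}. We follow the proof.} Since $\sigma^\cS$ is such a state, both changes can only increase the bounds. For $\cS=[S]$, we have $\sigma^\cS=\rho_{\tX}\otimes\rho_B$, and the exponents agree.
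\end{remark}

\begin{remark}[A Gallager-Type Bound]\label{rem:gallager}
The proof shows that, for any input ensemble and any $\alpha\in(0,1]$, the error probability averaged over the codebook is at most $2\delta_B$, where
\begin{equation}\label{eq:deltaB}
\delta_B\triangleq\sum_{\cS\ne\emptyset}N_\cS^\alpha\;\E\Big\|\E\Big[\rho_{B|\tX}^{1/(1+\alpha)}\,\Big|\,\tX(\cS^c)\Big]\Big\|_{1+\alpha}^{1+\alpha}.
\end{equation}
This has the form of the classical random coding bound for MACs \cite{SW73,Gallager85}. For one message, it is the bound of \cite{CL25} with a larger constant.
\end{remark}

\subsection{Asymptotic Results}
\begin{theorem}\label{thm:asymp}
For a MAC and an input ensemble as in Theorem~\ref{thm:oneshot}, a rate tuple is achievable if
\begin{equation}\label{eq:region}
I\big(\tX(\cS);E\big)<R_\cS<I\big(\tX;B\,\big|\,\tX(\cS^c)\big)\qquad\text{for all }\emptyset\ne\cS\subseteq[S].
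\end{equation}
\end{theorem}

\begin{corollary}\label{cor:graph}
Suppose in addition that the MAC and the ensemble are as in Section~\ref{sec:hierarchy}. A non-negative rate tuple belongs to $\mathcal C$ if, for all proper ancestral $\Omega$ and all proper descendant $\Xi$,
\begin{equation}\label{eq:graph}
\sum_{t\in\Omega}R(t)<I\big(X_\Omega;B\,\big|\,\tX_{\Omega^c}\big),\qquad\sum_{t\in\Xi}R(t)>I\big(\tX_\Xi;E\big).
\end{equation}
\end{corollary}
Both statements are proved in Appendix~\ref{app:asymp}.

\begin{remark}[The Auxiliary Variables]
Corollary~\ref{cor:graph} is \cite[Theorem~2]{ZW}, except that the latter is printed with $I(X_\Xi;E)$ in place of $I(\tX_\Xi;E)$. The two agree when there are no auxiliary variables, and the form \eqref{eq:graph} is the one that \cite[Theorem~1]{ZW} yields. We do not prove the printed form. The next section shows that it fails for the codes of Definition~\ref{def:code}, in which the transmitters share no randomness or entanglement.
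\end{remark}

\section{Example: The Role of the Auxiliary Variables}\label{sec:example}
Consider a classical MAC with $\cI_1=\{1\}$, $\cI_2=\{1,2\}$, and $\cI_3=\{1,3\}$. The input $X_1$ is constant. Each of $X_2,X_3$ is either the innocent symbol $\bot$, whose \emph{label} is $\bot$, or a pair $(u,j)\in\{0,1\}\times[4]$, whose label is $u$. The receiver sees $(X_2,X_3)$. The warden sees a fresh fair bit if both labels are $\bot$, the bit $u$ if both labels are $u$, and an alarm symbol if the labels differ.

Let $U_1$ be a fair bit, and let $X_2,X_3$ have label $U_1$ and independent uniform second components. Then $\rho_E=\rho_0$. The reliability constraints in \eqref{eq:graph} are $R_2<2$, $R_3<2$, $R_2+R_3<4$, and $R_1+R_2+R_3<5$. With $I(X_\Xi;E)$, the remaining constraints reduce to $R_1>0$, $R_1+R_2>1$, and $R_1+R_3>1$. The tuple $(\frac14,1,1)$ satisfies all of them.

However, every tuple in $\mathcal C$ has $R_2\le2R_1$. To see this, take a reliable and covert sequence of codes, and let $L_2,L_3$ be the label sequences. Covertness forces $\mathbb P\{L_2=L_3\}\to1$. The two sequences are independent given $M_1$, so this probability is at most $\E\max_l\mathbb P\{L_2=l\,|\,M_1\}$. Fano's inequality then gives $H(L_2,L_3|M_1)=o(n)$. Let $w$ be the expected number of positions where $L_2$ is not $\bot$. By covertness and continuity of the entropy,
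\[
n-o(n)\le H(E^n)\le H(L_2,L_3)+n-w\le nR_1+n-w+o(n),
\]
so $w\le nR_1+o(n)$. Since $M_2$ is independent of $(M_1,X_3^n)$ and can be decoded from $(X_2^n,X_3^n)$,
\[
nR_2\le H(X_2^n|M_1)+o(n)\le H(X_2^n|L_2)+o(n)\le2w+o(n).
\]
Hence $R_2\le2R_1$, and $(\frac14,1,1)\notin\mathcal C$.

\section{Conclusions}\label{sec:conclusion}
The one-shot covert achievability theorem for finite-dimensional quantum MACs follows from a Gram matrix bound on the decoding error and an induction over the messages. The argument applies directly to general message sets, without virtual transmitters. Since no eigenvalue counts appear, passing to many channel uses requires only the additivity and continuity of the R\'enyi divergence.

\appendices
\section{Proof of Theorem~\ref{thm:oneshot}}\label{app:oneshot}
Set $p\triangleq1+\alpha$. The two lemmas below hold for all $\alpha\in(0,1]$. For a finite family of matrices $Y_m\succeq0$, we write
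\[
G\triangleq\big(Y_m^{1/2}Y_{m'}^{1/2}\big)_{m,m'},\qquad\Delta\triangleq\bigoplus_mY_m.
\]

\subsection{Random Codebook Generation and Encoding}
Let $\xi=(\xi_1,\dots,\xi_T)$ consist of independent seeds, uniform on $[0,1]$. Taking the transmitters in order of increasing $|\cI_t|$, use $\xi_t$ to sample $\tX_t$ from $q_t(\cdot|\tX_{\bD_t})$. This expresses $\tX$ as a function $f(\xi)$ whose $t$-th component involves only the seeds $\xi_{t'}$ with $\cI_{t'}\subseteq\cI_t$.

To generate the codebook, draw an independent uniform seed $\xi_t(m_{\cI_t})$ for each $t$ and each value of $m_{\cI_t}$, and put $\xi(m)\triangleq(\xi_t(m_{\cI_t}))_{t\in[T]}$. The codeword of $m$ is $\tx=f(\xi(m))$. Transmitter~$t$ can compute $\tx_t$ from $m_{\cI_t}$, and it sends $\theta_{A_t}^{\tx_t}$.

For a function $F$ of $\xi$, let $\Av_\cS F$ be its average over the seeds $\xi_t$ with $\cI_t\cap\cS\ne\emptyset$. Then $\Av_\cS\Av_{\cS'}=\Av_{\cS\cup\cS'}$. The seeds that are not averaged determine $\tX(\cS^c)$ and affect $\tX$ only through it. Therefore,
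\begin{equation}\label{eq:cond}
\Av_\cS F=\E\big[F\,\big|\,\tX(\cS^c)\big]\qquad\text{whenever $F$ is a function of $\tX$}.
\end{equation}

\begin{lemma}\label{lem:moments}
Let $F$ be a bounded measurable function of $\xi$ with positive semidefinite values. Let $Y_m\triangleq F(\xi(m))$ and $\Phi_\cS(F)\triangleq N_\cS^\alpha\,\E\|\Av_\cS F\|_p^p$. Then
\begin{subequations}\label{eq:moments}
\begin{align}
\frac1N\,\E\Big\|\sum_mY_m\Big\|_p^p&\le\sum_{\cS\subseteq[S]}\Phi_\cS(F),\label{eq:mom_a}\\
\frac1N\,\E\|G-\Delta\|_p^p&\le2\sum_{\emptyset\ne\cS\subseteq[S]}\Phi_\cS(F).\label{eq:mom_b}
\end{align}
\end{subequations}
\end{lemma}

\subsection{Decoding and Error Probability Analysis}
The receiver sets $Y_m\triangleq(\rho_B^m)^{1/p}$ and $Z\triangleq\sum_mY_m$, and measures
\begin{equation}\label{eq:POVM}
\Lambda_m\triangleq Z^{-1/2}Y_mZ^{-1/2}.
\end{equation}
The kernel of $Z$ is orthogonal to the support of every $\rho_B^m$ and may be assigned to any outcome.

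\begin{lemma}\label{lem:decoder}
For any $N$ states $\rho_B^m$, the measurement \eqref{eq:POVM} satisfies $P_e\le\frac1N\|G-\Delta\|_p^p$.
\end{lemma}

Combining Lemma~\ref{lem:decoder} with \eqref{eq:mom_b} and \eqref{eq:cond} for $F=\rho_{B|\tX}^{1/p}$ gives
\begin{equation}\label{eq:EPe}
\E P_e\le2\delta_B,
\end{equation}
with $\delta_B$ as in \eqref{eq:deltaB}.

We next bound $\delta_B$ by the divergences in the theorem, using an analogue of an entropy inequality in \cite{TBH14}. Let states $\rho_x$ have probabilities $\pi_x$ and mean $\bar\rho$. Let $V$ be the block row $(\sqrt{\pi_x}\,\rho_x^{1/2})_x$, and let $K\triangleq\bigoplus_x\rho_x^{-\alpha/(2p)}$. Then $VK^2V^\dagger=\sum_x\pi_x\rho_x^{1/p}$ and $(V^\dagger V)^p=V^\dagger\bar\rho^{\,\alpha}V$. Applying \eqref{eq:ALT} with $r=p$ and then with $r=1-\alpha$, we get
\begin{align*}
\Big\|\sum_x\pi_x\rho_x^{1/p}\Big\|_p^p&=\Tr\big[(KV^\dagger VK)^p\big]\le\Tr\big[K^{2p}V^\dagger\bar\rho^{\,\alpha}V\big]\\
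&=\sum_x\pi_x\Tr\big[\rho_x^{1-\alpha}\bar\rho^{\,\alpha}\big]\le\sum_x\pi_xQ_{1-\alpha}(\rho_x\|\bar\rho).
\end{align*}
Taking for $\pi$ the conditional distribution of $\tX$ given $\tX(\cS^c)$ yields
\begin{equation}\label{eq:convert}
\delta_B\le\sum_{\cS\ne\emptyset}N_\cS^\alpha\,\E\,Q_{1-\alpha}\big(\rho_{B|\tX}\big\|\rho_{B|\tX(\cS^c)}\big)\le\sum_{\cS\ne\emptyset}2^{\alpha\left(R_\cS-I_\alpha^B(\cS)\right)}.
\end{equation}

\subsection{Covertness Analysis}
Now take $F=\rho_0^{-\alpha/(2p)}\rho_{E|\tX}\,\rho_0^{-\alpha/(2p)}$. Since $\rho_E=\rho_0$, the support of $\rho_{E|\tX}$ lies in that of $\rho_0$ almost surely. For this $F$, we have $Q_p(\tau_E\|\rho_0)=N^{-p}\|\sum_mY_m\|_p^p$. By \eqref{eq:mom_a} and \eqref{eq:cond}, after exchanging $\cS$ and $\cS^c$,
\[
\E\,Q_p(\tau_E\|\rho_0)\le\sum_{\cS\subseteq[S]}N_\cS^{-\alpha}\,\E\,Q_p\big(\rho_{E|\tX(\cS)}\big\|\rho_0\big)=1+\delta_E,\qquad
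\delta_E\triangleq\sum_{\cS\ne\emptyset}N_\cS^{-\alpha}\,2^{\alpha I_\alpha^E(\cS)}.
\]
Hence \eqref{eq:pinsker} gives
\begin{equation}\label{eq:Ecov}
\E\|\tau_E-\rho_0\|_1^2\le\frac{2\delta_E}\alpha.
\end{equation}

\subsection{Selection of a Codebook}
By \eqref{eq:EPe} and \eqref{eq:Ecov},
\[
\E\bigg[\frac{P_e}{6\delta_B}+\frac{\alpha\|\tau_E-\rho_0\|_1^2}{3\delta_E}\bigg]\le\frac13+\frac23=1.
\]
Some codebook therefore has both $P_e\le6\delta_B$ and $\|\tau_E-\rho_0\|_1^2\le3\delta_E/\alpha$. By \eqref{eq:convert}, it satisfies \eqref{eq:main_B}.

It remains to account for the rounding in $N_s=\lfloor2^{R_s}\rfloor$. Let $u\triangleq\sum_{\cS\ne\emptyset}2^{\alpha(I^E_\alpha(\cS)-R_\cS)}$. Since the square root is subadditive, \eqref{eq:main_E} follows once $\|\tau_E-\rho_0\|_1^2\le4u/\alpha$. This is automatic if $u\ge\alpha$. If $u<\alpha$, then $\alpha<\frac12$ and $I^E_\alpha\ge0$ give $\sum_s2^{-R_s}\le\sum_s2^{-2\alpha R_s}\le u^2<\frac14$. Thus $N_\cS\ge2^{R_\cS}\prod_{s\in\cS}(1-2^{-R_s})\ge\frac34\,2^{R_\cS}$ for every $\cS$, and so $3\delta_E\le4u$. This completes the proof.

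\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}
\subsection{One Message}
Let $V_1,\dots,V_n$ be bounded i.i.d.\ random matrices, $W_i\triangleq V_iV_i^\dagger$, and $\bar W\triangleq\E W_1$. Let $L$ have blocks $V_i^\dagger V_j$ for $i\ne j$ and zero diagonal blocks. Let $K$ be any bounded block diagonal random matrix with the same block sizes, possibly depending on the $V_i$. We claim that
\begin{subequations}\label{eq:step}
\begin{align}
\E\Big\|\sum_iW_i\Big\|_p^p&\le n\,\E\|W_1\|_p^p+n^p\|\bar W\|_p^p,\label{eq:step_a}\\
\E\|K+L\|_p^p&\le\E\|K\|_p^p+2n^p\|\bar W\|_p^p.\label{eq:step_b}
\end{align}
\end{subequations}

For \eqref{eq:step_a}, let $W\triangleq\sum_iW_i$. H\"older's inequality and \eqref{eq:BKS} give
\[
\Tr\big[W_i\big(W^\alpha-(W-W_i)^\alpha\big)\big]\le\|W_i\|_p\,\big\|W^\alpha-(W-W_i)^\alpha\big\|_{p/\alpha}\le\|W_i\|_p^p.
\]
Since $W-W_i$ is independent of $W_i$, operator concavity gives $\E\Tr[W_i(W-W_i)^\alpha]\le(n-1)^\alpha\|\bar W\|_p^p$. Adding the two bounds and summing over $i$ proves \eqref{eq:step_a}.

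For \eqref{eq:step_b}, draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$. Let $L_\varepsilon$ keep the blocks of $L$ with $\varepsilon_i\ne\varepsilon_j$ and set the others to zero, so that $L=2\,\E_\varepsilon L_\varepsilon$. Conjugation by the unitary $\bigoplus_i\varepsilon_i\mathbb I$ fixes $K$ and negates $L_\varepsilon$. Hence $K+2L_\varepsilon$ and $K-2L_\varepsilon$ have the same norm. By convexity and \eqref{eq:CM},
\begin{equation}\label{eq:signs}
\|K+L\|_p^p\le\E_\varepsilon\|K+2L_\varepsilon\|_p^p\le\|K\|_p^p+2^p\,\E_\varepsilon\|L_\varepsilon\|_p^p.
\end{equation}
Fix the signs. Let $V_\pm$ be the block row formed by the $n_\pm$ matrices $V_i$ with $\varepsilon_i=\pm1$, and let $W_\pm\triangleq V_\pm V_\pm^\dagger$. After the indices are sorted by sign, $L_\varepsilon$ consists of the off-diagonal block $V_+^\dagger V_-$ and its adjoint. Therefore,
\[
\tfrac12\|L_\varepsilon\|_p^p=\|V_+^\dagger V_-\|_p^p=\Tr\big[(W_-^{1/2}W_+W_-^{1/2})^{p/2}\big]=\Tr\big[(W_+^{1/2}W_-W_+^{1/2})^{p/2}\big].
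\]
As $p/2\le1$, the last two expressions show that this quantity is concave in $W_+$ and in $W_-$ separately. These two matrices are independent, with means $n_\pm\bar W$. Applying Jensen's inequality to each in turn,
\[
\E\|L_\varepsilon\|_p^p\le2(n_+n_-)^{p/2}\|\bar W\|_p^p\le2(n/2)^p\|\bar W\|_p^p.
\]
Substituting this into \eqref{eq:signs} proves \eqref{eq:step_b}.

\subsection{Induction on the Messages}
For $0\le k\le S$, restrict $m$ to the tuples with $m_s=1$ for all $s>k$. Let $a_k(F)$ and $b_k(F)$ be the left-hand sides of \eqref{eq:mom_a} and \eqref{eq:mom_b} for this restricted family, with $N_{[k]}$ in place of $N$. Thus $a_0(F)=\Phi_\emptyset(F)$ and $b_0(F)=0$.

Fix $k\ge1$, and condition on all the seeds $\xi_t(\cdot)$ with $k\notin\cI_t$. For $i\in[N_k]$, let $V_i$ be the block row of the matrices $Y_m^{1/2}$ in the restricted family with $m_k=i$. Every seed that remains random is indexed by a value of $m_k$, and $V_i$ depends only on those indexed by $i$, in the same way for each $i$. The $V_i$ are therefore conditionally i.i.d., and
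\[
W_i=\sum_{m:\,m_k=i}F(\xi(m)),\qquad\bar W=\sum_{m:\,m_k=1}(\Av_{\{k\}}F)(\xi(m)).
\]
Moreover, $G-\Delta=K+L$, where $K$ is the direct sum over $i$ of the matrices $G-\Delta$ of the subfamilies with $m_k=i$. Apply \eqref{eq:step} with $n=N_k$, average over the conditioning, and divide by $N_{[k]}$. This gives
\begin{align*}
a_k(F)&\le a_{k-1}(F)+N_k^\alpha\,a_{k-1}(\Av_{\{k\}}F),\\
b_k(F)&\le b_{k-1}(F)+2N_k^\alpha\,a_{k-1}(\Av_{\{k\}}F).
\end{align*}
For $\cS\subseteq[k-1]$, we have $N_k^\alpha\Phi_\cS(\Av_{\{k\}}F)=\Phi_{\cS\cup\{k\}}(F)$. Induction on $k$, for all $F$ at once, now yields
\[
a_k(F)\le\sum_{\cS\subseteq[k]}\Phi_\cS(F),\qquad b_k(F)\le2\sum_{\emptyset\ne\cS\subseteq[k]}\Phi_\cS(F).
\]
The case $k=S$ is \eqref{eq:moments}.

\section{Proof of Lemma~\ref{lem:decoder}}\label{app:decoder}
Let $V$ be the block row $(Y_m^{1/2})_m$, so that $Z=VV^\dagger$ and $G=V^\dagger V$. The singular value decomposition of $V$ shows that $V^\dagger Z^{-1/2}V=G^{1/2}$. Since $\rho_B^m=Y_m^{1+\alpha}$,
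\[
\Tr[\Lambda_{m'}\rho_B^m]=\big\|Y_{m'}^{1/2}Z^{-1/2}Y_m^{1/2}\,Y_m^{\alpha/2}\big\|_2^2
\]
is the squared $2$-norm of the $(m',m)$ block of $G^{1/2}\Delta^{\alpha/2}$. Summing over $m\ne m'$,
\[
NP_e\overset{(a)}\le\big\|G^{1/2}\Delta^{\alpha/2}-\Delta^{p/2}\big\|_2^2\overset{(b)}\le\big\|G^{p/2}-\Delta^{p/2}\big\|_2^2\overset{(c)}\le\|G-\Delta\|_p^p,
\]
where
\begin{itemize}
\item[$(a)$] holds because subtracting $\Delta^{p/2}$ leaves the off-diagonal blocks unchanged;
\item[$(b)$] holds entry by entry, with an eigenbasis of $G$ on the left and one of $\Delta$ on the right. If $G|v\rangle=g|v\rangle$ and $\Delta|w\rangle=d|w\rangle$, the two entries are $(g^{1/2}d^{\alpha/2}-d^{p/2})\langle v|w\rangle$ and $(g^{p/2}-d^{p/2})\langle v|w\rangle$, and $g^{1/2}d^{\alpha/2}$ lies between $g^{p/2}$ and $d^{p/2}$;
\item[$(c)$] is \eqref{eq:BKS} with $r=p/2$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:asymp} and Corollary~\ref{cor:graph}}\label{app:asymp}
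As $\alpha\to0$, we have $I^B_\alpha(\cS)\to I(\tX;B|\tX(\cS^c))$ and $I^E_\alpha(\cS)\to I(\tX(\cS);E)$. Under \eqref{eq:region}, we can thus fix $\alpha\in(0,\frac12)$ with $I^E_\alpha(\cS)<R_\cS<I^B_\alpha(\cS)$ for all non-empty $\cS$. Apply Theorem~\ref{thm:oneshot} to $\mathcal N^{\otimes n}$, the $n$-fold product ensemble, and the rates $nR_s$. By additivity, every term in \eqref{eq:main} decays exponentially in $n$. This proves Theorem~\ref{thm:asymp}.

For Corollary~\ref{cor:graph}, we may assume that every $R_s$ is positive, because the inequalities \eqref{eq:graph} are strict and $\mathcal C$ is closed. Fix a non-empty $\cS$. We verify the two sides of \eqref{eq:region}.

Let $\Omega\triangleq\{t:\cI_t\cap\cS\ne\emptyset\}$. It contains $t(s)$ for every $s\in\cS$, and every other member has some such $t(s)$ as a descendant. It also contains every transmitter with a descendant in $\Omega$. Hence $\Omega$ is proper ancestral. Since $\tX_{\Omega^c}=\tX(\cS^c)$,
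\[
R_\cS\le\sum_{t\in\Omega}R(t)<I\big(X_\Omega;B\,\big|\,\tX_{\Omega^c}\big)\le I\big(\tX;B\,\big|\,\tX(\cS^c)\big).
\]

Let $\Xi\triangleq\{t:\cI_t\subseteq\cS\}$, so that $\tX_\Xi=\tX(\cS)$. If $\Xi$ is empty, the lower bound in \eqref{eq:region} reads $R_\cS>0$ and holds. Otherwise, $\Xi$ is proper descendant. Indeed, it contains the descendants of its members. Also, if $t$ has no private message, then $t(s)\in\bD_t$ for each $s\in\cI_t$, and if all these $t(s)$ lie in $\Xi$, then $\cI_t\subseteq\cS$. Since the messages private to members of $\Xi$ belong to $\cS$,
\[
R_\cS\ge\sum_{t\in\Xi}R(t)>I\big(\tX(\cS);E\big).
\]
The corollary now follows from Theorem~\ref{thm:asymp}.

\end{document}
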